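\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\done}{\hfill\rule{4pt}{8pt}\medskip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{One Linear Time-Varying Protocol for Consensus Tracking of All Stabilizable, Detectable and Nonresonant Followers under Switching Rooted Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract} We study consensus tracking for heterogeneous linear followers whose matrices and orders are unknown. The leader is any linear system, possibly exponentially unstable, with a known minimal polynomial. We construct one linear time-varying protocol that achieves exponential tracking for any number of followers, provided that each is stabilizable, detectable and satisfies the transmission zero (nonresonance) condition. The topology may be directed and may switch with no dwell time, as long as it always contains a leader-rooted spanning tree whose normalized weights are bounded away from zero. Each follower uses its label and a common clock, measures only a weighted average of relative outputs, and transmits nothing. The gains and memory of the protocol grow with time. When a compact parameter set and bounds on the network size and weights are known, a periodic protocol suffices and tolerates bounded measurement noise.

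\section{Introduction}

In consensus tracking, a group of followers must reproduce the output of a leader that only some of them can observe. For followers with general linear dynamics, the standard tool is output regulation theory \cite{davison,francis}. An internal model of the leader keeps the tracking exact under parameter perturbations, as long as the closed loop stays stable.

Distributed internal models were applied on fixed graphs in \cite{shh}, and distributed observers on switching graphs in \cite{sh12}. Tang \cite{tang} combined the two techniques. His main theorems give robust tracking of an arbitrary linear leader by heterogeneous followers, when the topology switches with a dwell time among finitely many connected graphs that are undirected between followers. Each follower needs a nominal model, measures its own state or output, and exchanges an observer signal with its neighbors. The parameters must lie in some unspecified neighborhood of their nominal values.

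Other work relaxes some of these requirements while keeping others. Directed switching graphs are treated in \cite{meng}, with known models, a dwell time and communication between observers. Time-varying networks with small uncertainties are treated in \cite{kawamura}, also with communication. The recent observer of \cite{chen} works on jointly connected undirected graphs if the leader is not too unstable. High-gain designs admit large compact uncertainty sets \cite{sh14,liu} or dispense with communication \cite{grip15}, but they require minimum-phase agents. The data-driven design of \cite{lin} handles unknown identical followers on a fixed graph, with an exchange of compensator states. For a single plant, nonlinear search controllers can stabilize or regulate with almost no prior information \cite{martensson,md}, and linear periodic controllers can handle a known compact set of models \cite{luo,miller}.

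We ask how large the robustness region in \cite{tang} can be made with a linear protocol. It turns out that it can contain every follower that meets the classical conditions for robust regulation. The contributions are as follows.
\begin{itemize}
\item One linear time-varying protocol gives exponential tracking for all stabilizable and detectable followers that satisfy the transmission zero condition (Theorem \ref{thm:universal}). They may be unstable, non-minimum-phase and nonsquare. The design uses the leader's minimal polynomial, but no follower model and no bound on the parameters, orders or number of followers.
\item The protocol uses only averaged relative outputs, labels and a common clock. The graph may be directed and vary arbitrarily fast, provided that it stays leader-rooted with normalized tree weights bounded below. The guaranteed asymptotic rate does not depend on the graph.
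\item Given a compact set of such followers and bounds on the network, the protocol can be taken periodic, with a uniform estimate that includes measurement noise (Theorem \ref{thm:periodic}).
\end{itemize}
With the measurements and communication of \cite{tang}, neither labels nor synchronization are needed (Corollary \ref{cor}). We know of no earlier protocol with the first two properties.

Section 2 states the problem, and Section 3 constructs and analyzes the two protocols. Section 4 revisits the example of \cite{tang}, and Section 5 concludes.

Notations: $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. For $e=\col(e_1,\dots,e_N)$, set $|e|_\infty=\max_i|e_i|$. For $Y>0$, set $|\zeta|_Y=(\zeta^TY\zeta)^{1/2}$. The conjugate transpose of $\eta$ is $\eta^{\mathsf H}$. The stability margin of a Hurwitz matrix is the distance from its spectrum to the imaginary axis.

\section{Problem Formulation}

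The followers are
\begin{equation}\label{sys:follower}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i+D_iu_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^{n_i}$, $u_i\in\R^{p_i}$ and $y_i\in\R^q$. The true matrices $w_i=(A_i,B_i,C_i,D_i)$ and the order $n_i$ are unknown. The leader, node $0$, is
\begin{equation}\label{sys:leader}
\dot v=Sv,\qquad y_0=-Fv.
\end{equation}
We know the minimal polynomial $\alpha$ of $S$, of degree $\ell\ge1$. Its roots are unrestricted. Let $\mathcal S$ be the $\ell$-dimensional space of real functions annihilated by $\alpha(d/dt)$, so that $y_0\in\mathcal S^q$. The tracking errors are $e_i=y_i-y_0$.

The topology is described by measurable weights $a_{ij}(t)\ge0$, defined for all $t\ge0$, $1\le i\le N$ and $0\le j\le N$. They are normalized so that $a_{ii}=0$ and $\sum_{j=0}^Na_{ij}(t)=1$. Thus each follower divides its raw weights by their sum, as in \cite{lin}. The only measurement of follower $i$ is
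\begin{equation}\label{eq:z}
z_i=\sum_{j=0}^Na_{ij}(t)(y_i-y_j)+d_i=e_i-\sum_{j=1}^Na_{ij}(t)e_j+d_i .
\end{equation}
Here $d_i$ is a measurable noise, which is zero unless stated otherwise. With $H(t)=I_N-[a_{ij}(t)]_{i,j=1}^N$, we have $z=(H(t)\otimes I_q)e+d$.

\begin{assumption}\label{ass:graph}
There is $a\in(0,1]$ such that, at each time $t$, every follower can be reached from node $0$ along arcs $(j,i)$ with $a_{ij}(t)\ge a$.
\end{assumption}

Let $\Omega_{n,p}$ be the set of quadruples $w=(A,B,C,D)$ with $n$ states, $p$ inputs and $q$ outputs such that $(A,B)$ is stabilizable, $(C,A)$ is detectable, and
\begin{equation}\label{eq:rank}
\rank\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}=n+q\qquad\text{whenever }\alpha(\lambda)=0 .
\end{equation}
Each $\Omega_{n,p}$ is open in its Euclidean space. Let $\Omega$ be their topological disjoint union. A compact subset of $\Omega$ then involves finitely many pairs $(n,p)$.

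\begin{assumption}\label{ass:agent}
$w_i\in\Omega$ for $i=1,\dots,N$.
\end{assumption}

A \emph{steady state} of follower $i$ is a solution $(x_i^*,u_i^*)\in\mathcal S^{n_i+p_i}$ of \eqref{sys:follower} whose output is $y_0$. The consensus tracking problem is the following. {\it Find causal laws $z_i\mapsto u_i$ such that, for all initial conditions and every $i$, the signals $e_i$, $x_i-x_i^*$ and $u_i-u_i^*$ tend to zero exponentially for some steady state $(x_i^*,u_i^*)$.}

\begin{remark}
Assumption \ref{ass:graph} holds for any measurable switching among finitely many leader-rooted digraphs, so it is weaker than the graph assumption of \cite{tang}. Assumption \ref{ass:agent} holds at and near the nominal models of that paper. If $\alpha$ has no root in the open left half-plane, then $w\in\Omega$ is the classical necessary and sufficient condition for a single \emph{known} plant to admit an internally stabilizing, robust, time-invariant regulator for the signals generated by $\alpha$ \cite{davison}. In this sense $\Omega$ is the largest robustness region.
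\end{remark}

\begin{remark}\label{rem:steady}
The problem in \cite{tang} asks only for $e_i\to0$. Ours also forces $x_i$ and $u_i$ to be bounded whenever $e^{St}$ is bounded for $t\ge0$. If $p_i=q$, the steady state is unique and vanishes when $v=0$, as the proof of Lemma \ref{lem:im} shows. If $p_i>q$, the steady state reached may depend on the initial conditions and need not vanish when $v=0$; see also Remark \ref{rem:square}.
\end{remark}

\section{Main Results}

The design has three parts. We first find, for each follower, a direction in which to move its state so that the errors perform an averaging step while the remaining dynamics are stable. We then approximate this direction using a polynomial in the follower's Markov parameters. Finally, short input pulses make the follower itself evaluate that polynomial.

We begin with the averaging step. The next lemma combines a standard argument for rooted graphs \cite{cao} with the norm construction of \cite{rota}.

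\begin{lemma}\label{lem:graph}
Let $N\le\bar N$, $a\in(0,1]$ and $\rho=(1-(a/2)^{\bar N})^{1/\bar N}$. There is a norm on $\R^{Nq}$ such that $|e|_\infty\le|e|_*\le2|e|_\infty$ and
\[
\big|\big((I_N-\tfrac12H)\otimes I_q\big)e\big|_*\le\rho|e|_*
\]
for every matrix $H$ allowed by Assumption \ref{ass:graph} with this $a$.
\end{lemma}
\pf Take any allowed $H_1,H_2,\dots$. The matrices $\Phi_k=I-H_k/2$ are nonnegative. Write the $i$-th row sum of $\Phi_k\cdots\Phi_1$ as $1-\pi_i(k)$, and put $\pi_0\equiv1$. For $i\ge1$ we have $\pi_i(0)=0$ and
\[
\pi_i(k+1)=\tfrac12\pi_i(k)+\tfrac12\sum_{j=0}^Na_{ij}\pi_j(k),
\]
with the weights of $H_{k+1}$. The set $\{i:\pi_i(k)\ge(a/2)^k\}$ contains $0$ and never loses a node. Until it contains all nodes, some arc of weight at least $a$ leaves it, so it gains a node at each step. Hence every product of $\bar N$ factors has row sums at most $\rho^{\bar N}$. Every product of $k$ factors therefore has row sums at most $\rho^{k-\bar N}\le2\rho^k$. Define $|e|_*$ as the supremum of $\rho^{-k}|(\Phi_k\cdots\Phi_1\otimes I_q)e|_\infty$ over all $k\ge0$ and all allowed sequences. \done

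Next we introduce the internal model, dropping the index $i$ for now. Let $\beta$ be the companion matrix of $\alpha$ with ones on the superdiagonal. Put $G=I_p\otimes\beta$ and $\Gamma=I_p\otimes[1,0,\dots,0]$. Then $\alpha(G)=0$, and $\xi_0\mapsto\Gamma e^{Gt}\xi_0$ is a bijection from $\R^{p\ell}$ onto $\mathcal S^p$. All our control laws have the form
\begin{equation}\label{ctr}
u=\Gamma\xi+f^u,\qquad\dot\xi=G\xi+f^\xi,
\end{equation}
where $f=\col(f^u,f^\xi)$ is generated from $z$. The system with state $\col(x,\xi)$ and input $f$ has the matrices
\[
\hat A=\begin{bmatrix}A&B\Gamma\\0&G\end{bmatrix},\qquad
\hat B=\begin{bmatrix}B&0\\0&I\end{bmatrix},\qquad
\hat C=\begin{bmatrix}C&D\Gamma\end{bmatrix}.
\]
If $p>q$, it has redundant modes, which we remove in the spirit of \cite{grip12}. Let
\[
\mathcal N=\{X:\ \alpha(\hat A)X=0,\ \ \hat C\hat A^kX=0\text{ for }0\le k<\ell\}.
\]
This is an $\hat A$-invariant subspace of $\ker\hat C$. Let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$, and set
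\[
\tilde A=\Pi\hat A\Pi-(I-\Pi),\qquad\tilde B=\Pi\hat B .
\]
Then $\Pi\hat A=\tilde A\Pi$ and $\hat C\Pi=\hat C$. With $T(s)=C(sI-A)^{-1}B+D$, it follows that
\begin{equation}\label{eq:tf}
\hat C(sI-\tilde A)^{-1}\tilde B=\begin{bmatrix}T(s)-T(\infty)&\ T(s)\Gamma(sI-G)^{-1}\end{bmatrix}.
\end{equation}
The reachable subspace of $(\tilde A,\tilde B)$ is $\mathcal R=\Pi\big(\im[B,AB,\dots,A^{n-1}B]\times\R^{p\ell}\big)$.

\begin{lemma}\label{lem:im}
Let $w\in\Omega$ and $y_0\in\mathcal S^q$.
\begin{itemize}
\item[(i)] There is $X^*\in\ker\alpha(\hat A)$ with $\hat Ce^{\hat At}X^*=y_0(t)$. Moreover, $\dim\mathcal N=(p-q)\ell$, and $\Pi$ is continuous in $w$.
\item[(ii)] $(\tilde A,\tilde B)$ is stabilizable, $(\hat C,\tilde A)$ is detectable, and $\hat C\mathcal R=\R^q$.
\item[(iii)] The vector $\chi=\Pi(\col(x,\xi)-e^{\hat At}X^*)$ satisfies
\begin{equation}\label{eq:err}
\dot\chi=\tilde A\chi+\tilde Bf,\qquad e=\hat C\chi+Df^u .
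\end{equation}
If $\chi$ and $f$ decay exponentially, then so do $e$, $x-x^*$ and $u-u^*$ for some steady state $(x^*,u^*)$.
\end{itemize}
\end{lemma}
\pf (i) Consider the map $(x,u)\mapsto(Ax+Bu-\dot x,\,Cx+Du)$ from $\mathcal S^{n+p}$ to $\mathcal S^{n+q}$. In the complex basis $t^je^{\lambda t}$ of $\mathcal S$ it is block triangular, and its diagonal blocks are the matrices in \eqref{eq:rank}. It is therefore onto, with a kernel of dimension $(p-q)\ell$.

Writing $u=\Gamma e^{Gt}\xi(0)$, the map $(x,u)\mapsto\col(x(0),\xi(0))$ is a linear bijection from the solutions of $\dot x=Ax+Bu$ in $\mathcal S^{n+p}$ onto $\ker\alpha(\hat A)$. A preimage of $(0,y_0)$ thus gives $X^*$, and the kernel above corresponds to $\mathcal N$. So $\mathcal N$ is the kernel of a continuous matrix function of constant rank on $\Omega_{n,p}$, and $\Pi$ is continuous.

(ii) Let $\re\lambda\ge0$. Left and right eigenvectors of $\tilde A$ for $\lambda$ lie in the complexification of $\mathcal N^\perp$.

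Suppose that $\eta^{\mathsf H}\tilde A=\lambda\eta^{\mathsf H}$ and $\eta^{\mathsf H}\tilde B=0$. Then $\eta^{\mathsf H}\hat A=\lambda\eta^{\mathsf H}$ and $\eta^{\mathsf H}\hat B=0$. So the $\xi$-part of $\eta$ is zero, and stabilizability of $(A,B)$ gives $\eta=0$.

Suppose that $\tilde AX=\lambda X$ and $\hat CX=0$. Then $(\hat A-\lambda I)X\in\mathcal N$, so $\hat C\hat A^kX=0$ for all $k$ and $(\hat A-\lambda I)\alpha(\hat A)X=0$. Since $\alpha(G)=0$, we have $\alpha(\hat A)X=\col(x',0)$, where $Ax'=\lambda x'$ and $Cx'=0$. Detectability of $(C,A)$ gives $x'=0$. Thus $X$ lies in both $\mathcal N$ and $\mathcal N^\perp$, and $X=0$.

If $\theta^T\hat C$ vanishes on $\mathcal R$, then \eqref{eq:tf} gives $\theta^TT(s)\Gamma\equiv0$, and so $\theta^TT(s)\equiv0$. The pencil in \eqref{eq:rank} has full row rank at one point, hence at all but finitely many. The same is then true of $T(s)$, so $\theta=0$.

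(iii) Equation \eqref{eq:err} follows from $\Pi\hat A=\tilde A\Pi$ and $\hat C\Pi=\hat C$. The remaining component $\nu=(I-\Pi)(\col(x,\xi)-e^{\hat At}X^*)$ lies in $\mathcal N$ and obeys $\dot\nu=\hat A\nu+g$, where $g=(I-\Pi)(\hat A\chi+\hat Bf)$ decays exponentially. Split $\mathcal N$ into the spectral subspaces of $\hat A$ for $\re\lambda<0$ and $\re\lambda\ge0$. The first component of $\nu$ decays exponentially. The second is
\[
\nu_+(t)=e^{\hat At}\nu_\infty-\int_t^\infty e^{\hat A(t-\tau)}g_+(\tau)\,d\tau,\qquad
\nu_\infty=\nu_+(0)+\int_0^\infty e^{-\hat A\tau}g_+(\tau)\,d\tau .
\]
Hence $\col(x,\xi)-e^{\hat At}(X^*+\nu_\infty)$ decays exponentially. The bijection in (i) turns $X^*+\nu_\infty$ into the required steady state. \done

We will move $\chi$ along the columns of a matrix $L$ for which $\hat CL$ is square and invertible. Define
\begin{equation}\label{eq:PZ}
P=I-L(\hat CL)^{-1}\hat C,\qquad Z(w,L)=P\tilde AP-(I-P).
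\end{equation}
Here $P$ projects onto $\ker\hat C$ along $\im L$. The matrix $Z$ acts as $-I$ on $\im L$ and as $P\tilde A$ on $\ker\hat C$. Therefore $\lambda\ne-1$ is an eigenvalue of $Z$ exactly when
\begin{equation}\label{eq:pencil}
\begin{bmatrix}\tilde A-\lambda I&L\\\hat C&0\end{bmatrix}
\end{equation}
is singular.

To choose $L$, we use the classical minimum-phase property of the Kalman filter loop, and the following fact \cite{zhou}. If $\Sigma\ge0$, $(\tilde A,\Sigma)$ is stabilizable and $(\hat C,\tilde A)$ is detectable, then
\begin{equation}\label{eq:are}
\tilde AQ+Q\tilde A^T-Q\hat C^T\hat CQ+\Sigma=0
\end{equation}
has exactly one symmetric solution for which $A_Q=\tilde A-Q\hat C^T\hat C$ is Hurwitz, and this solution satisfies $Q\ge0$. We take
\[
\Sigma=\int_0^1e^{\tilde At}\tilde B\tilde B^Te^{\tilde A^Tt}\,dt,\qquad\text{so that }\im\Sigma=\mathcal R .
\]

\begin{lemma}\label{lem:ideal}
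The matrix $L^0(w)=Q\hat C^T(\hat CQ\hat C^T)^{-1}$ is well defined and continuous on $\Omega$. It satisfies $\hat CL^0=I$ and $\im L^0\subset\mathcal R$, and $Z(w,L^0)$ is Hurwitz. The matrices $\hat C\tilde A^kL^0$, $k\ge0$, depend on $w$ only through $T(s)$.
\end{lemma}
\pf The derivative of the left side of \eqref{eq:are} with respect to $Q$ is the Lyapunov operator of $A_Q$, which is invertible. By the implicit function theorem and uniqueness, $Q$ is continuous in $w$.

A change of coordinates transforms $\Sigma$ and $Q$ by congruence and leaves $\hat C\tilde A^kQ\hat C^T$ unchanged. Choose coordinates whose first block spans $\mathcal R$. The reachable subsystem is detectable and has a positive definite Gramian, so its stabilizing Riccati solution $Q_r$ is positive definite. The matrix $\diag(Q_r,0)$ solves \eqref{eq:are}. It is stabilizing because the unreachable block of $\tilde A$ is Hurwitz. Hence $Q=\diag(Q_r,0)$ and $\im Q=\mathcal R$. Lemma \ref{lem:im}(ii) now gives $\hat CQ\hat C^T>0$.

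Write the reachable subsystem as
\[
\begin{bmatrix}A_o&0\\ *&*\end{bmatrix},\qquad\begin{bmatrix}B_o\\ *\end{bmatrix},\qquad\begin{bmatrix}C_o&0\end{bmatrix},
\]
where $(A_o,B_o,C_o)$ is a minimal realization of \eqref{eq:tf}. The leading block $Q_o$ of $Q_r$ solves the Riccati equation built in the same way from this realization. It is stabilizing because the closed-loop matrix is block triangular. Thus $\hat C\tilde A^kQ\hat C^T=C_oA_o^kQ_oC_o^T$. All minimal realizations are similar, so these matrices, and with them $\hat C\tilde A^kL^0$, depend only on $T$.

Finally, let $\re\lambda\ge0$, and let $[\eta^{\mathsf H},\theta^{\mathsf H}]$ annihilate \eqref{eq:pencil} with $L=L^0$. Then $\hat CQ\eta=0$ and $\eta^{\mathsf H}\tilde A=\lambda\eta^{\mathsf H}-\theta^{\mathsf H}\hat C$. Equation \eqref{eq:are} yields
\[
2(\re\lambda)\,\eta^{\mathsf H}Q\eta+\eta^{\mathsf H}\Sigma\eta=0 .
\]
So $\eta^{\mathsf H}$ vanishes on $\mathcal R$. Since $\mathcal R$ is $\tilde A$-invariant, $\theta^{\mathsf H}\hat C$ also vanishes on $\mathcal R$, and $\theta=0$. Stabilizability then gives $\eta=0$. Hence $Z(w,L^0)$ is Hurwitz. \done

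Let $b(w)$ be half the smaller of the stability margins of $A_Q$ and $Z(w,L^0)$. This function is continuous on $\Omega$. It satisfies $0<b(w)\le1/2$, because $-1$ is an eigenvalue of $Z$.

Now fix a compact set $W\subset\Omega$, and let $\bar n$ be the largest order in $W$. The Markov parameters of $w$ are $M_0=D$ and $M_j=CA^{j-1}B$ for $j\ge1$. Let $\mu(w)$ list the entries of $M_0,\dots,M_{2\bar n}$. Two members of $W$ with the same $p$ and the same $\mu$ have the same transfer function. Indeed, their difference has a realization of order at most $2\bar n$, and the Cayley--Hamilton theorem applies. Put
\[
R(w)=\Pi\diag\big([B,AB,\dots,A^{\bar n-1}B],\ I_{p\ell}\big).
\]
Then $\im R=\mathcal R$. The columns of $R$ are fixed columns of the matrices $\tilde A^j\tilde B$, so by \eqref{eq:tf} each $\hat C\tilde A^kR$ depends only on $T$.

\begin{lemma}\label{lem:poly}
Let $\delta\in(0,1)$, and let $W_p$ be the set of members of $W$ with $p$ inputs. There is a matrix $K_p(\mu)$ with polynomial entries such that, for all $w\in W_p$, the matrix $L(w)=R(w)K_p(\mu(w))$ satisfies
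\[
\|\hat CL(w)-I\|\le\delta,\qquad Z(w,L(w))+b(w)I\ \text{ is Hurwitz}.
\]
\end{lemma}
\pf Define
\[
\Delta(w,K)=\max_{0\le k<n+p\ell}\big\|\hat CA_Q^k\big(R(w)K-L^0(w)\big)\big\| .
\]
This function is continuous, and it is convex in $K$.

We first find $\delta_1\in(0,\delta]$ such that $\Delta(w,K)<\delta_1$ implies both conclusions for $L=R(w)K$. The first conclusion follows from the term $k=0$. For the second, consider the closed set
\[
\mathcal D=\{(w,\lambda):\ w\in W_p,\ \re\lambda\ge-b(w)\}
\]
and the matrix $\Theta_L=(\lambda+1)\hat C(\lambda I-A_Q)^{-1}L$. A row operation replaces $\tilde A$ by $A_Q$ in \eqref{eq:pencil}. So on $\mathcal D$, the matrix \eqref{eq:pencil} is singular exactly when $\Theta_L$ is.

By the definition of $b$, $\Theta_{L^0}$ is invertible on $\mathcal D$. It is continuous and tends to $I$ as $|\lambda|\to\infty$, uniformly in $w$. Its inverse is therefore bounded on $\mathcal D$. By the Cayley--Hamilton theorem,
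\[
(\lambda+1)(\lambda I-A_Q)^{-1}=\sum_{0\le k<n+p\ell}c_k(w,\lambda)A_Q^k .
\]
Each $c_k$ is a proper rational function of $\lambda$, with denominator $\det(\lambda I-A_Q)$ and coefficients continuous in $w$, so it is bounded on $\mathcal D$. Hence $\|\Theta_L-\Theta_{L^0}\|$ is at most a constant times $\Delta(w,K)$ on $\mathcal D$. For small $\delta_1$, $\Theta_L$ is invertible whenever $\re\lambda\ge-b(w)$, which is the second conclusion.

It remains to construct $K_p$. For each $w\in W_p$, choose $K_w$ with $R(w)K_w=L^0(w)$. Let $w'\in W_p$ satisfy $\mu(w')=\mu(w)$. The matrices $\hat C\tilde A^kR$ and $\hat C\tilde A^kL^0$ are the same for $w'$ and $w$. So the columns of $R(w')K_w-L^0(w')$ lie in the unobservable subspace of the pair $(\hat C,\tilde A)$ of $w'$. On that subspace $A_Q=\tilde A$, and hence $\Delta(w',K_w)=0$.

Let $O_w$ be the complement of the compact set $\mu(\{w'\in W_p:\Delta(w',K_w)\ge\delta_1\})$. It is open and contains $\mu(w)$. Cover $\mu(W_p)$ by finitely many sets $O_{w^j}$, and take a subordinate continuous partition of unity $\vartheta_j$ on $\mu(W_p)$. By convexity, $K(\mu)=\sum_j\vartheta_j(\mu)K_{w^j}$ satisfies $\Delta(w,K(\mu(w)))<\delta_1$ on $W_p$. By compactness, this strict inequality survives a small uniform perturbation of $K$. The Weierstrass theorem supplies a polynomial $K_p$ that is close enough. \done

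We can now describe the periodic law. Given $W$, $\bar N$ and $a$, take $\rho$ from Lemma \ref{lem:graph}, and take the polynomials $K_p$ from Lemma \ref{lem:poly} with $\delta=(1-\rho)/4$. Starting from the entries of $r\in\R^q$, the vector $K_p(\mu)r$ can be computed by a fixed list of steps of the form ``multiply a stored number by an entry of $\mu$ and store the result'', followed by a fixed linear combination. Let $J$ bound the number of steps for all $p$ that occur in $W$.

Put $\kappa=2\bar n+1$. Fix a smooth function $\varphi$ with compact support in $(0,1)$ and $\int\varphi=1$. The functions $\varphi,\varphi',\dots,\varphi^{(\kappa)}$ are linearly independent, since a nonzero solution of a homogeneous linear differential equation with constant coefficients cannot have compact support. So there are continuous $\psi_0,\dots,\psi_\kappa$ such that $\int_0^1\psi_j\varphi^{(l)}$ equals $1$ for $j=l$ and $0$ for $j\ne l$.

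Choose a period $h\le1/(\bar NJ+1)$ and put $\eps=h^2$. Each period $[kh,(k+1)h)$ begins with $\bar NJ+1$ slots of length $\eps$. In a slot that starts at $t_0$, write $\varphi_\eps(t)=\varphi((t-t_0)/\eps)$, and let $\varphi_\eps^{(l)}$ be its $l$-th derivative in $t$. Follower $i$ runs \eqref{ctr}, with $f_i=0$ except in the following steps.
\begin{enumerate}
\item \emph{Sample.} Store $r_i=z_i(kh)$.
\item \emph{Multiply.} In slots $(i-1)J+1,\dots,iJ$, execute the list for $K_{p_i}(\mu)r_i$, one step per slot. To multiply a stored number $\sigma$ by the $(k_1,k_2)$ entry of $M_j$, let $\iota$ be the $k_2$-th unit vector and apply
\begin{equation}\label{eq:probe}
f_i^u(t)=\varphi_\eps^{(\kappa)}(t)\,\sigma\iota .
\end{equation}
Store as the result the $k_1$-th entry of
\begin{equation}\label{eq:read}
\eps^{\kappa-j-1}\int_{t_0}^{t_0+\eps}\psi_{\kappa-j}\Big(\frac{t-t_0}{\eps}\Big)z_i(t)\,dt .
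\end{equation}
Call the final linear combination $g_i=\col(g_{i0},\dots,g_{i\bar n})$, where $g_{ij}\in\R^{p_i}$ for $j<\bar n$ and $g_{i\bar n}\in\R^{p_i\ell}$.
\item \emph{Act.} In slot $\bar NJ+1$, apply
\begin{equation}\label{eq:act}
f_i^u=-\frac1{2\eps}\sum_{j=0}^{\bar n-1}\varphi_\eps^{(j)}g_{ij},\qquad f_i^\xi=-\frac1{2\eps}\varphi_\eps\,g_{i\bar n}.
\end{equation}
Then clear the stored numbers.
\end{enumerate}
This law is causal, linear and $h$-periodic, and it has finite memory. Each pulse is determined by data available at the start of its slot. The closed loop therefore has a unique global solution, even when $D_i\ne0$. Below, $\chi_i$ is the vector of Lemma \ref{lem:im}(iii) for follower $i$.

\begin{theorem}\label{thm:periodic}
Let $W\subset\Omega$ be compact, $\bar N\ge1$ and $a\in(0,1]$. For every sufficiently small $h$ there is $C_*\ge1$ with the following property. Suppose that $N\le\bar N$, that $w_1,\dots,w_N\in W$, and that Assumption \ref{ass:graph} holds with this $a$. Let $b=\min_ib(w_i)$, $0\le\gamma\le b$ and $|d(t)|_\infty\le\bar de^{-\gamma t}$. Then the law \eqref{ctr}, \eqref{eq:probe}--\eqref{eq:act} gives
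\begin{equation}\label{eq:main}
|\chi_i(t)|+|f_i(t)|+|e_i(t)|\le C_*e^{-\gamma t}\big(|\chi(0)|_\infty+\bar d\big)
\end{equation}
for all $i$ and all $t\ge0$. In particular, for $d=0$ it solves the consensus tracking problem.
\end{theorem}
\pf The constants in $O(\cdot)$, and the constants $c$ and $c_1$ below, depend only on $W$, $\bar N$, $a$ and the design choices made before $h$. They do not depend on $h$, the graph or the particular followers. Fix a period, and put
\[
\bar d_k=\bar de^{-\gamma kh},\qquad\Lambda=|\chi(kh)|_\infty+\bar d_k .
\]

\emph{Step 1: the effect of one period.} Let $\tilde B_u=\Pi\col(B,0)$, so that $\tilde A^l\tilde B_u=\Pi\col(A^lB,0)$ and $\hat C\tilde A^l\tilde B_u=M_{l+1}$. By integration by parts, the zero-state response of \eqref{eq:err} to $f^u=\varphi_\eps^{(m)}g$, with $g$ constant and $f^\xi=0$, is
\begin{equation}\label{eq:parts}
\sum_{l=0}^{m-1}\tilde A^l\tilde B_ug\,\varphi_\eps^{(m-1-l)}(t)+\int_{t_0}^te^{\tilde A(t-\tau)}\tilde A^m\tilde B_ug\,\varphi_\eps(\tau)\,d\tau .
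\end{equation}
The sum vanishes at the end of the slot. The integral is $O(\eps|g|)$ throughout the slot.

We claim that two statements hold at every slot boundary up to the start of the last slot. First, each $\chi_i$ equals $\chi_i(kh)+O(\eps\Lambda)$. Second, each stored number differs by $O(\eps\Lambda)$ from the value that exact multiplication would give. Since $r_i=O(\Lambda)$, all these quantities are then $O(\Lambda)$.

The claim holds at $t=kh$, and an idle slot preserves it. Suppose that it holds at the start of a slot in which follower $i$ applies \eqref{eq:probe}. No other follower applies a pulse, so the other errors are $O(\Lambda)$ during the slot. In \eqref{eq:z} the coefficient of $e_i$ is exactly one, and the other weights sum to at most one. Hence, however the graph varies, \eqref{eq:err} and \eqref{eq:parts} give
\[
z_i(t)=\sum_{l=0}^{\kappa}M_l\,\sigma\iota\,\varphi_\eps^{(\kappa-l)}(t)+O(\Lambda),
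\]
where the $M_l$ belong to $w_i$. By the choice of the $\psi_j$, the vector \eqref{eq:read} equals $M_j\sigma\iota+O(\eps^{\kappa-j}\Lambda)$. This error is $O(\eps\Lambda)$ because $j\le\kappa-1$. By \eqref{eq:parts}, every state changes by $O(\eps\Lambda)$ between the two ends of the slot. The number of slots does not depend on $h$, so the claim follows by induction.

Thus $g_i=K_{p_i}(\mu(w_i))r_i+O(\eps\Lambda)$. By \eqref{eq:parts} and $\int\varphi_\eps=\eps$, the last slot changes $\chi_i$ by $-\frac12R(w_i)g_i+O(\eps\Lambda)$. Free motion for a time $h-O(h^2)$ follows. Write $L_i=L(w_i)$. From now on, unmarked variables are taken at $kh$, and variables marked $+$ at $(k+1)h$. The pulses vanish at these instants, so $e_i=\hat C_i\chi_i$ there. We have shown that
\begin{equation}\label{eq:map}
\chi_i^+=(I+h\tilde A_i)\chi_i^\circ+O(h^2|\chi|_\infty+\bar d_k),\qquad
\chi_i^\circ=\chi_i-\tfrac12L_i\big((H(kh)\otimes I_q)e\big)_i .
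\end{equation}
The same formulas show that, throughout the period,
\begin{equation}\label{eq:inter}
|\chi_i(t)|+|f_i(t)|+|e_i(t)|=O(\eps^{-\kappa}\Lambda).
\end{equation}

\emph{Step 2: stability of the sampled system.} Let $P_i$ and $Z_i$ be given by \eqref{eq:PZ} with $L=L_i$. By Lemma \ref{lem:poly}, the equation
\[
(Z_i+b(w_i)I)^TY_i+Y_i(Z_i+b(w_i)I)=-I
\]
has a unique solution $Y_i>0$. The matrices $L_i$, $P_i$, $Z_i$, $Y_i$ and $Y_i^{-1}$ are continuous in $w_i$, hence bounded on $W$. Choose $c>0$ with $4cY_i\le I$ for all $w_i\in W$. Then
\[
|(I+hZ_i)\zeta|_{Y_i}^2\le\big(1-2bh-4ch+O(h^2)\big)|\zeta|_{Y_i}^2,
\]
and therefore
\begin{equation}\label{eq:slow}
|(I+hZ_i)\zeta|_{Y_i}\le\big(1-(b+2c)h+O(h^2)\big)|\zeta|_{Y_i}.
\end{equation}
Put $\zeta_i=P_i\chi_i$, $V=\max_i|\zeta_i|_{Y_i}$ and $E=|e|_*$. Since $\chi_i=\zeta_i+L_i(\hat C_iL_i)^{-1}e_i$, each of $|\chi|_\infty$ and $E+V$ is bounded by a constant times the other.

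We have $|(H\otimes I_q)e|_\infty\le2|e|_\infty$ and $\|\hat C_iL_i-I\|\le\delta$. So the vector with blocks $\hat C_i\chi_i^\circ$ differs from $((I-H/2)\otimes I_q)e$ by at most $\delta|e|_\infty$ in the norm $|\cdot|_\infty$. By Lemma \ref{lem:graph}, its norm $|\cdot|_*$ is at most $(\rho+2\delta)E=\frac{1+\rho}2E$.

Also $P_i\chi_i^\circ=\zeta_i$, $\chi_i^\circ=\zeta_i+O(E)$ and $P_i\tilde A_i\zeta_i=Z_i\zeta_i$. Hence
\[
P_i(I+h\tilde A_i)\chi_i^\circ=(I+hZ_i)\zeta_i+O(hE).
\]
Combining these facts with \eqref{eq:map} and \eqref{eq:slow} gives
\begin{align*}
E^+&\le\tfrac{1+\rho}2E+c_1h(E+V)+c_1\bar d_k,\\
V^+&\le\big(1-(b+2c)h+c_1h^2\big)V+c_1hE+c_1\bar d_k .
\end{align*}
The function $U=V+\sqrt h\,E$ thus satisfies
\begin{align*}
U^+\le{}&\big(1-(b+2c)h+c_1h^2+c_1h^{3/2}\big)V\\
&+\big(\tfrac{1+\rho}2+c_1h+c_1\sqrt h\big)\sqrt h\,E+2c_1\bar d_k .
\end{align*}
For all small $h$, uniformly in $b\le1/2$, both coefficients in parentheses are at most $1-(b+c)h$. Then $U^+\le e^{-(\gamma+c)h}U+2c_1\bar d_k$. Summing the geometric series gives
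\[
U(kh)\le e^{-\gamma kh}\Big(U(0)+\frac{2c_1e^{h/2}}{1-e^{-ch}}\,\bar d\Big).
\]
For fixed $h$, $U$ is equivalent to $|\chi|_\infty$. Together with \eqref{eq:inter}, this proves \eqref{eq:main}. The last assertion follows from Lemma \ref{lem:im}(iii) with $\gamma=b$. \done

\begin{remark}\label{rem:square}
Suppose that $p>q$ and that one matrix $M\in\R^{p\times q}$ makes $(A,BM,C,DM)$ satisfy \eqref{eq:rank} throughout $W_p$. A generic $M$ does so on small neighborhoods of finitely many observable members of $\Omega$, which is the setting of \cite{tang}. We may then use $G=I_q\otimes\beta$ and $\Gamma=M(I_q\otimes[1,0,\dots,0])$, with $\xi\in\R^{q\ell}$ and with $f^u$ still acting on all inputs. In Lemma \ref{lem:im}, apply the argument for (i) to $(A,BM,C,DM)$, and the last argument of (ii) to $T(s)M$. The other proofs are unchanged. Now $\mathcal N=\{0\}$, so Theorem \ref{thm:periodic} gives exponential internal stability, as it does for square followers.
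\end{remark}

In Theorem \ref{thm:periodic}, the rate $b$, the internal model and the coordinates $\chi_i$ are all independent of $W$, $\bar N$ and $a$. This lets us remove that prior information by running the periodic laws one after another on a preset schedule.

\begin{theorem}\label{thm:universal}
Given $q$ and $\alpha$, there is a causal linear time-varying protocol of the form \eqref{ctr}, in which follower $i$ uses only $z_i$, its label $i$, its input dimension $p_i$ and a common clock, with the following property. For every $N$ and every system \eqref{sys:follower}--\eqref{eq:z} that satisfies Assumptions \ref{ass:graph} and \ref{ass:agent}, it solves the consensus tracking problem. More precisely, if $0<\gamma\le\min_ib(w_i)$ and $|d(t)|_\infty\le\bar de^{-\gamma t}$, then for every $i$
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\ln\big(|\chi_i(t)|+|f_i(t)|+|e_i(t)|\big)\le-\gamma .
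\end{equation}
\end{theorem}
\pf The set $\Omega$ is a countable disjoint union of open subsets of Euclidean spaces. So there are nonempty compact sets $W^1\subset W^2\subset\cdots$ with union $\Omega$. For each integer $m\ge1$, apply Theorem \ref{thm:periodic} with $W=W^m$, $\bar N=m$ and $a=1/m$. This gives a law with a period $h_m$ and a constant $C_{*m}\ge1$.

Put $t_1=0$. Choose $t_2,t_3,\dots$ so that each $t_{m+1}-t_m$ is a positive integer multiple of $h_m$ and
\begin{equation}\label{eq:times}
t_m\ge m\sum_{l=1}^m\ln(1+C_{*l}),\qquad m\ge2 .
\end{equation}
Then $t_m\to\infty$. On $[t_m,t_{m+1})$, use the $m$-th law with time origin $t_m$. A follower sets $f_i=0$ on this interval if $i>m$ or if its input dimension does not occur in $W^m$. The states $\xi_i$ are never reset. The whole schedule depends only on $q$ and $\alpha$, so the protocol is linear. Its solutions exist for all time.

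Now fix a system that satisfies the assumptions. There is $m_0\ge2$ such that $N\le m_0$, $1/m_0\le a$, and all $w_i$ lie in $W^{m_0}$. Set
\[
\Xi(t)=\max_i\big(|\chi_i(t)|+|f_i(t)|+|e_i(t)|\big)+\bar de^{-\gamma t}.
\]
For $m\ge m_0$ and $t\in[t_m,t_{m+1}]$, Theorem \ref{thm:periodic} gives
\[
\Xi(t)\le(1+C_{*m})e^{-\gamma(t-t_m)}\Xi(t_m).
\]
Iterating and using \eqref{eq:times}, we obtain on the same interval
\[
\Xi(t)\le\prod_{l=m_0}^m(1+C_{*l})\;e^{-\gamma(t-t_{m_0})}\Xi(t_{m_0})\le e^{t/m}e^{-\gamma(t-t_{m_0})}\Xi(t_{m_0}).
\]
Since $m\to\infty$ as $t\to\infty$, this proves \eqref{eq:rate}. Lemma \ref{lem:im}(iii) completes the proof. \done

The labels and the common clock serve only to keep the pulses of different followers apart. They are unnecessary when the followers communicate.

\begin{corollary}\label{cor}
Let Assumption \ref{ass:agent} hold. Suppose that follower $i$ measures $y_i$ and has a continuous estimate $\eta_i$ such that $\eta_i-v\to0$ exponentially. Let each follower apply the law of Theorem \ref{thm:universal} for label $1$ to the signal $y_i+F\eta_i$, with its own time origin. Then the consensus tracking problem is solved.
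\end{corollary}
\pf We have $y_i+F\eta_i=e_i+F(\eta_i-v)$. This is \eqref{eq:z} for a network with one follower and exponentially decaying noise. Apply Theorem \ref{thm:universal} to each follower separately, with a small enough $\gamma>0$. \done

\begin{remark}
Under the hypotheses of \cite{tang}, Lemma 2 of that paper provides a distributed observer with $\eta_i-v\to0$ exponentially. So Corollary \ref{cor} uses the same information as the output feedback theorem of \cite{tang}, and it enlarges the neighborhood of the nominal model to all of $\Omega$. Any other exponentially convergent observer can be used, such as that of \cite{chen} on the jointly connected graphs it covers.
\end{remark}

\begin{remark}
Probing a plant in order to apply a polynomial approximation of a parameter-dependent gain through a linear periodic controller is an idea of Miller and coworkers \cite{luo,miller}. Shaping the input between samples to obtain a chosen state increment goes back to \cite{kabamba}. Those works treat one plant, either known or in a known compact set. The additions here are the direction in Lemmas \ref{lem:ideal} and \ref{lem:poly}, which reduces heterogeneous and possibly nonminimal followers to the averaging step of Lemma \ref{lem:graph}, and a rate that does not depend on the compact set. Running through a countable family of controllers is familiar from \cite{martensson,md}. There the measured error drives the search, which makes the controller nonlinear, whereas our schedule is fixed in advance.
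\end{remark}

\begin{remark}
Neither theorem holds in general for linear time-invariant laws. Take $N=1$, $\alpha(s)=s$ and the two followers $\dot x=\pm u$, $y=x$, both in $\Omega$. A proper controller $-k_1(s)/k_2(s)$, in lowest terms with $k_2$ monic, would have to make both monic polynomials $sk_2(s)\pm k_1(s)$ Hurwitz. Their constant terms cannot both be positive.

Time variation has a cost, however. The pulses are of order $\eps^{-\kappa}$ times the current error, so transients and noise amplification can be very large. In Theorem \ref{thm:universal} the gains and memory grow from stage to stage, and we claim neither a uniform transient bound nor tolerance of persistent noise.
\end{remark}

\section{An Example}

We apply the results analytically to the example of \cite{tang}; no simulation is reported. There $\alpha(s)=s^2+1$, and three followers depend on parameters $\epsilon_1,\epsilon_2,\epsilon_3$. Put $k=1+\epsilon_1$.

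The first follower has $A_1=B_1=C_1=D_1=k$. For $k\ne0$ it is minimal, with transfer function $ks/(s-k)$, so it lies in $\Omega$.

The second has
\[
A_2=\begin{bmatrix}0&1+\epsilon_2\\\epsilon_2-1&0\end{bmatrix},\quad B_2=\col(0,1+\epsilon_2),\quad C_2=[1+\epsilon_2,\ 0],\quad D_2=\epsilon_2 .
\]
It is minimal for $\epsilon_2\ne-1$. Its zero polynomial is $\epsilon_2(s^2+1-\epsilon_2^2)+(1+\epsilon_2)^3$, which equals $1+3\epsilon_2+3\epsilon_2^2>0$ at the roots of $\alpha$.

The third has
\[
A_3=\begin{bmatrix}\epsilon_3&1&0\\\epsilon_3-1&0&1\\2&\epsilon_3&1\end{bmatrix},\quad B_3=\col(0,1,k),\quad C_3=[0,\ 1,\ 0],\quad D_3=1 .
\]
It is always observable, since an eigenvector in $\ker C_3$ would force $2+(1-\epsilon_3)^2=0$. Its zero polynomial is
\[
(s-\epsilon_3)(s^2-1+k-\epsilon_3)+(1-\epsilon_3)(s-1)-2 .
\]
At $s=\mathrm i$, the imaginary part is $k-2\epsilon_3-1$. When this vanishes, the real part is $-(\epsilon_3-1)^2-2$, so \eqref{eq:rank} always holds. The controllability determinant is
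\[
\Psi=\epsilon_3^2+(3k-k^2-1)\epsilon_3-k^3+2k^2-2k-2 .
\]

The protocol of Theorem \ref{thm:universal} therefore achieves tracking for every $(\epsilon_1,\epsilon_2,\epsilon_3)\in\R^3$ with $(1+\epsilon_1)(1+\epsilon_2)\Psi\ne0$, under any measurable switching between the two graphs of \cite{tang}. The excluded parameters form a set of measure zero. Both signs of the gain of the first follower are covered. So is $\epsilon_2=-2$, where the second follower has a pole at $\sqrt3$ and a zero at $\sqrt{5/2}$.

\section{Conclusions}

One linear time-varying protocol, built from the leader's minimal polynomial, gives exponential consensus tracking for all stabilizable, detectable and nonresonant linear followers. It uses averaged relative outputs, labels and a common clock. It allows arbitrary switching among leader-rooted digraphs whose normalized tree weights are bounded below. The result concerns what is achievable, and its transients may be far too large for practice. Reducing them, and removing the common clock without adding communication, remain open.

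\begin{thebibliography}{99}
\bibitem{davison} E. J. Davison, The robust control of a servomechanism problem for linear time-invariant multivariable systems, \emph{IEEE Trans. Autom. Control}, 21, 1976.
\bibitem{francis} B. A. Francis and W. M. Wonham, The internal model principle of control theory, \emph{Automatica}, 12, 1976.
\bibitem{shh} Y. Su, Y. Hong and J. Huang, A general result on the robust cooperative output regulation for linear uncertain multi-agent systems, \emph{IEEE Trans. Autom. Control}, 58, 2013.
\bibitem{sh12} Y. Su and J. Huang, Cooperative output regulation with application to multi-agent consensus under switching network, \emph{IEEE Trans. Syst. Man Cybern. B}, 42, 2012.
\bibitem{tang} Y. Tang, Robust consensus tracking of heterogeneous multi-agent systems under switching topologies, arXiv:1508.03124, 2015.
\bibitem{meng} Z. Meng, T. Yang, D. V. Dimarogonas and K. H. Johansson, Coordinated output regulation of heterogeneous linear systems under switching topologies, arXiv:1402.2583, 2014.
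\bibitem{kawamura} S. Kawamura, K. Cai and M. Kishida, Distributed robust output regulation of heterogeneous uncertain linear agents by adaptive internal model principle, arXiv:1803.00920, 2018.
\bibitem{chen} Y. Chen, T. Liu and J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975, 2026.
\bibitem{sh14} Y. Su and J. Huang, Cooperative robust output regulation of a class of heterogeneous linear uncertain multi-agent systems, \emph{Int. J. Robust Nonlinear Control}, 24, 2014.
\bibitem{liu} W. Liu and J. Huang, Cooperative global robust output regulation for a class of nonlinear multi-agent systems with switching network, \emph{IEEE Trans. Autom. Control}, 60, 2015.
\bibitem{grip15} H. F. Grip, A. Saberi and A. A. Stoorvogel, Synchronization in networks of minimum-phase, non-introspective agents without exchange of controller states: homogeneous, heterogeneous, and nonlinear, \emph{Automatica}, 54, 2015.
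\bibitem{lin} H. Lin and J. Huang, Data-driven output-based cooperative output regulation for unknown linear systems, arXiv:2612.09202, 2026.
\bibitem{martensson} B. M{\aa}rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems Control Lett.}, 6, 1985.
\bibitem{md} D. E. Miller and E. J. Davison, An adaptive tracking problem, \emph{Int. J. Adapt. Control Signal Process.}, 6, 1992.
\bibitem{luo} L. Luo and D. E. Miller, Near optimal LQR performance for uncertain first order systems, \emph{Proc. MTNS}, 2002.
\bibitem{miller} D. E. Miller, Near optimal LQR performance for a compact set of plants, \emph{IEEE Trans. Autom. Control}, 51, 2006.
\bibitem{cao} M. Cao, A. S. Morse and B. D. O. Anderson, Reaching a consensus in a dynamically changing environment: a graphical approach, \emph{SIAM J. Control Optim.}, 47, 2008.
\bibitem{rota} G.-C. Rota and G. Strang, A note on the joint spectral radius, \emph{Indag. Math.}, 22, 1960.
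\bibitem{grip12} H. F. Grip, T. Yang, A. Saberi and A. A. Stoorvogel, Output synchronization for heterogeneous networks of non-introspective agents, \emph{Automatica}, 48, 2012.
\bibitem{zhou} K. Zhou, J. C. Doyle and K. Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.
\bibitem{kabamba} P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, \emph{IEEE Trans. Autom. Control}, 32, 1987.
\end{thebibliography}

\end{document}
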